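# The Simulation Cost of Exact Bayesian Parameter Estimation for Latent Markov Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Everitt (2012) samples the parameters of a hidden Markov random field by integrating out the field with a particle method and cancelling the normalising constant with the exchange algorithm. We determine how far methods of this kind can be improved. We consider Markov chain samplers that simulate from the field and remain exact when a parameter-free potential is added to the model, and we charge only for simulation. For every positive, continuous model with finite state space and compact parameter space, and for every data set, the optimal number of simulations per effective sample is the value of an explicit semidefinite programme.

In regular exponential families with a Gaussian limit, and with the hidden field integrated out free of charge, this cost tends to $r$, the largest eigenvalue of the ratio of complete to observed information. Without bridging, Everitt's algorithm needs at least three times the trace of that ratio, less one. If the hidden field is simulated instead of integrated out, the optimum rises only to $(\sqrt r+\sqrt{r-1})^2<4r$. For the high-temperature Ising model on $N$ sites, with a uniform prior and a known observation parameter $\theta_y\le3$, the average cost has order $\min(N,\theta_y^{-4})$ in both cases.

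## 1 INTRODUCTION

### 1.1 Motivation

Suppose that a Markov random field (MRF) $x$ with parameter $\theta$ is seen only through noisy data $y$. Everitt (2012) identifies three obstacles to sampling from $p(\theta|y)$ by data augmentation (DA):

1. the normalising constant of the field is intractable;
2. it can be hard to simulate $x$ given $\theta$ and $y$;
3. $x$ and $\theta$ can be strongly dependent given $y$.

He meets the first with the exchange algorithm (Murray et al., 2006), and the other two with marginal particle Markov chain Monte Carlo (PMCMC; Andrieu et al., 2010).

If the normalising constant were known, a perfect particle method would remove the third obstacle. We show that the obstacle returns when the constant is handled by simulation. An auxiliary draw fluctuates on the scale of the complete-data information, whereas the width of the posterior is set by the smaller observed information. This mismatch has a price that no choice of proposal, particle scheme or non-reversible dynamics avoids, and we compute it exactly.

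Section 2 defines the class of samplers, gives the lower bound and constructs samplers that approach it. Section 3 evaluates the bound for regular exponential families and for the Ising model. Formal statements and proofs are in appendices A to D.

### 1.2 Models

Let $\mathcal X$ be finite and $\Theta\subset\mathbb R^d$ compact, with a prior $p$ that is not a point mass. The field has unnormalised density $\gamma_1(x|\theta)$ and the observation model is $g(y|x,\theta)$. Fix $y$ and put $\gamma_2(x|\theta)=\gamma_1(x|\theta)g(y|x,\theta)$. We assume that both $\gamma_k$ are positive and continuous in $\theta$, and write

$$Z_k(\theta)=\sum_x\gamma_k(x|\theta),\qquad f_k(x|\theta)=\frac{\gamma_k(x|\theta)}{Z_k(\theta)},\qquad \pi(d\theta)\propto\frac{Z_2(\theta)}{Z_1(\theta)}\,p(d\theta).$$

Thus $f_1$ is the law of the field, $f_2$ is its law given $y$, and $\pi$ is the posterior. Moments under $f_k(\cdot|\theta)$ carry the subscript $k,\theta$. In Everitt's algorithm a sequential Monte Carlo (SMC) sampler estimates $Z_2$, and a draw from $f_1$ accounts for $Z_1$.

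### 1.3 Earlier Work

Wang (2022) compares the exchange algorithm with the ideal Metropolis–Hastings algorithm, and Andrieu et al. (2018) show that averaging over auxiliary draws improves it. Liu et al. (1994) express the convergence rate of DA as a squared maximal correlation. These results concern particular algorithms.

Bounds over all algorithms are known for estimating a ratio of partition functions from simulations (Kolmogorov, 2018; Guo et al., 2026). They give orders of magnitude on specially constructed instances.

Our viewpoint is closest to that of Kong et al. (2003), who treat Monte Carlo integration as inference about an unknown baseline measure. That work and Gill et al. (1988) study efficient estimation from a fixed sampling design. Our lower bound is a Cramér–Rao inequality on path space, of the kind used for sensitivity analysis by Dupuis et al. (2016). To our knowledge, the optimal efficiency of exact MCMC for these posteriors has not previously been determined, nor has its dependence on the missing information.

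## 2 THE COST OF AN EFFECTIVE SAMPLE

### 2.1 Simulation-Based Samplers

An auxiliary variable method keeps working when a potential that does not involve $\theta$ is added to the model. Its simulations change, but the potential cancels from its acceptance ratios. We take this property as the definition.

For $b=(b_1,b_2)\in\mathbb R^{\mathcal X}\times\mathbb R^{\mathcal X}$, replace $\gamma_k$ by $e^{b_k}\gamma_k$, and denote the resulting quantities by $Z_k^b$ and $\pi^b$. The actual problem is $b=0$.

In a *call of type $k$*, a program supplies a non-zero function $w\ge0$ on $\mathcal X$ and receives a fresh sample from the distribution proportional to $we^{b_k}$. Two cases matter most.

- A *draw* has $w=\gamma_k(\cdot|\vartheta)$ for some $\vartheta\in\Theta$.
- A *single-site Gibbs update*, for any target, has $w$ supported on configurations that agree outside one site.

A *sampler* is a randomised program, the same for all $b$, that updates a state containing $\theta$ using finitely many calls. For every $b$ near $0$ it must have an invariant law $\Pi^b$ whose $\theta$-marginal is $\pi^b$. We also require that $\mathrm{KL}(\Pi^0\|\Pi^b)=O(|b|^2)$, and that the expected number of calls per iteration is finite at $b=0$. Performance is always measured at $b=0$, in stationarity. Reversibility is not required, and tuning may use complete knowledge of $\pi$.

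We distinguish two classes.

- For an **augmented** sampler, both $b_1$ and $b_2$ vary, and both types of call are charged.
- For a **marginal** sampler, $b_2$ is fixed at $0$. The sampler may therefore use $Z_2(\theta)$ exactly, and only type 1 calls are charged.

Everitt's exchange marginal PMCMC, with an exact auxiliary draw, is a marginal sampler. Its SMC stage does not involve $b_1$, its acceptance ratio is free of $b_1$, and $d\Pi^b/d\Pi^0\propto Z_1(\theta)/Z_1^b(\theta)$. The same is true of the extended exchange algorithm with Gibbs transitions along any bridging sequence. DA with an exchange update of $\theta$ is an augmented sampler.

For bounded $h$ with $\mathrm{Var}_\pi h>0$, the integrated autocorrelation time is

$$\tau(h)=\limsup_{T\to\infty}\frac{\mathrm{Var}\sum_{t=1}^Th(\theta_t)}{T\,\mathrm{Var}_\pi h},\qquad\text{and we put}\quad\tau^*=\sup_h\tau(h).$$

Suppose that all charged calls are draws, with $n$ of them per iteration on average. The *cost per effective sample* is then $n\tau^*$. Any product with an infinite autocorrelation time is read as infinite.

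### 2.2 A Lower Bound

For a direction $a=(a_1,a_2)$, put

$$A_a(\theta)=E_{1,\theta}\,a_1-E_{2,\theta}\,a_2 .$$

Let $\kappa_{\rm aug}$ be the infimum of the total mass of a measure $\xi$ on $\{1,2\}\times\Theta$ such that

$$\mathrm{Var}_\pi(A_a)\le\int\mathrm{Var}_{k,\vartheta}(a_k)\,\xi(dk,d\vartheta)\qquad\text{for all }a. \tag{1}$$

Define $\kappa_{\rm mar}$ in the same way, with $a_2=0$ and $\xi$ supported on type 1. Both are finite, and $\kappa_{\rm mar}\le\kappa_{\rm aug}$. Since (1) compares two quadratic forms, each is the value of a semidefinite programme.

The left side of (1) is the Fisher information about $b$ in one posterior sample. The right side is the information in a batch of draws allocated according to $\xi$. In appendices A and B we prove that, in each class,

$$\inf n\tau^*=\kappa. \tag{2}$$

### 2.3 A Sampler That Approaches the Bound

Fix design points $(k_l,\vartheta_l)$, $l=1,\dots,L$, with $k_1=1$ and, in the augmented case, $k_2=2$. By compactness we can choose $c_0>0$ and $\varrho\in(0,1)$ such that

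$$Y_\theta(u):=1-c_0\frac{\gamma_1(u|\theta)}{\gamma_1(u|\vartheta_1)}\in[0,\varrho]\qquad\text{for all }u,\theta.$$

The sampler repeats the following cycle.

1. Make $m$ draws at each design point, and call those at the first point $u_1,\dots,u_m$. Let $K$ record, for each type and each $x$, how many draws of that type equal $x$.
2. Generate $G\ge0$ with $P(G\ge i)=\varrho^{i/2}$, and make further draws $u_{m+1},\dots,u_{m+G}$ at the first point. Put
$$W_1(\theta)=E\Big[\sum_{j=0}^m\prod_{i\le j}Y_\theta(u_i)\,\Big|\,K\Big]+\sum_{j=m+1}^{m+G}\varrho^{-(j-m)/2}\prod_{i\le j}Y_\theta(u_i). \tag{3}$$
3. In the marginal case put $W_2=Z_2$. Otherwise put $W_2(\theta)=E[\gamma_2(x_1|\theta)/\gamma_2(x_1|\vartheta_2)\mid K]$, where $x_1$ is the first draw at the second point.
4. Generate a Poisson process with intensity a fixed multiple of $W_1(\theta)W_2(\theta)p(d\theta)$. Output its points in random order, one per iteration.

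The conditional expectations do not depend on $b$, because $K$ is sufficient. Conditioning on $K$ makes the weights efficient while keeping them positive and unbiased.

The ingredients have precedents. Randomly truncated series are used by Lyne et al. (2015) and Jacob and Thiery (2015). The efficiency of Rao–Blackwellised estimators goes back at least to Portnoy (1977). Step 4 resembles the self-regenerative chain of Sahu and Zhigljavsky (2003).

## 3 APPLICATIONS

### 3.1 Regular Exponential Families

Let $\gamma_1(x|\theta)=\exp(\theta^TS(x))$, let $g$ be free of $\theta$, and let the prior be uniform on a convex set. The complete information is $I_1(\theta)=\mathrm{Cov}_{1,\theta}S$, and the missing information is $I_2(\theta)=\mathrm{Cov}_{2,\theta}S$. The observed information is $J(\theta)=I_1(\theta)-I_2(\theta)=-\nabla^2\log\pi(\theta)$.

We call a sequence of such problems of fixed dimension *regular* if, after affine changes of parameter:

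- the posterior mode is $0$, and $\Theta$ contains balls about $0$ whose radii tend to infinity;
- $I_1(\theta)\to I$ and $J(\theta)\to J$ uniformly on $\Theta$, for positive definite $I$ and $J$.

This is the usual local Gaussian limit. It arises, for example, from $N$ independent copies of a latent MRF with non-singular Fisher information, on a window of radius $N^{-1/3}$ about the true parameter.

Put $r=\lambda_{\max}(J^{-1}I)$. Appendix C gives the following limiting costs.

| Method | Draws per effective sample |
|---|---|
| Exchange marginal PMCMC without bridging, any proposal and number of particles | at least $3\,\mathrm{tr}(J^{-1}I)-1$ |
| Optimum over marginal samplers | $r$ |
| Optimum over augmented samplers | $(\sqrt r+\sqrt{r-1})^2$ |

So the cost can be brought down from a trace to a largest eigenvalue, and no further. Exact integration of the hidden field saves less than a factor of four, however strong the dependence between $x$ and $\theta$. For comparison, the ideal DA chain, which samples both full conditionals exactly, has $\tau^*\le2r-1$ in the limit.

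### 3.2 Ising Model

Take Everitt's model on a square grid of $N\ge4$ sites with free boundary:

$$\gamma_1(x|\theta)=e^{\theta_xS(x)},\qquad S(x)=\sum_{i\sim j}x_ix_j,\qquad g(y|x,\theta)=\prod_i\frac{e^{\theta_yx_iy_i}}{2\cosh\theta_y},$$

where $\theta_x\in[0,\beta]$ and $\theta_y\in[0,3]$. To cover bridging, we allow type 1 calls to be draws or single-site Gibbs updates. The *work* $\mathcal W$ is their expected total per iteration, with a draw counted as $N$ updates.

Appendix D shows that for every $\beta$, prior and data set, each such marginal sampler satisfies

$$\mathcal W\,\tau(\theta_x)\ge cN^2\Big(\mathrm{sd}(\theta_x|y)-CN^{-1/2}\Big)_+^2, \tag{4}$$

where $c,C>0$ depend only on $\beta$. This holds on both sides of the phase transition and across it. Whenever the data leave $\theta_x$ uncertain by a fixed amount, the work per effective sample is at least quadratic in the image size.

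If $\theta_y$ is known, $\theta_x$ is uniform and $4\tanh\beta<1$, we obtain the sharp order. Averaging over data from the model,

$$E\kappa_{\rm mar}\asymp E\kappa_{\rm aug}\asymp\min(N,\theta_y^{-4}). \tag{5}$$

Under the same conditions, $\kappa_{\rm aug}\le C\kappa_{\rm mar}$ for every individual data set.

## 4 DISCUSSION

In the settings of section 3 where both optima are evaluated, integrating out the hidden field improves the best possible cost by only a constant factor. Particle methods may still be very valuable for the second obstacle of section 1.1, since $\kappa_{\rm aug}$ presupposes draws from the conditional field. They can also help with parameters that enter only the observation model. If every parameter is of that kind, then $\kappa_{\rm mar}=0$.

Two limitations should be kept in mind. First, the lower bounds apply to the class in section 2.1. This class excludes approximate Bayesian computation, the approximate exchange algorithm, and methods that calculate $Z_1$ from the structure of the graph. Second, we count simulations and ignore all other computation. The sampler of section 2.3 shows that (2) is sharp, but its conditional expectations are generally too expensive for practical use.

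## Appendix A: An Information Inequality

Let $\mathcal I(a)$ be the expected sum of $\mathrm{Var}_w(a_k)$ over the calls in one iteration. Here $k$ is the type of the call, and the variance is under the distribution proportional to its $w$. For marginal samplers we take $a_2=0$.

**Theorem 1.** *For any sampler, using any kinds of call, and any bounded $h$ with $\tau(h)<\infty$,*
$$\tau(h)\,\mathrm{Var}_\pi(h)\,\mathcal I(a)\ge\mathrm{Cov}_\pi(h,A_a)^2 .$$

*Proof.* Assume $\pi(h)=0$. Write $\chi=\mathrm{Cov}_\pi(h,A_a)$ and $H=\sum_{t=1}^Th(\theta_t)$. Let $P^\varepsilon$ be the joint law of the initial state, the internal randomness and the answers to all calls during $T$ stationary iterations, when $b=\varepsilon a$.

Uniformly in $\theta$, we have $\log Z_k^{\varepsilon a}=\log Z_k+\varepsilon E_{k,\theta}a_k+O(\varepsilon^2)$. Exactness therefore gives
$$E^\varepsilon H=T\pi^{\varepsilon a}(h)=-\varepsilon T\chi+O(\varepsilon^2).$$

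Given the past, a call contributes to $\mathrm{KL}(P^0\|P^\varepsilon)$ the amount
$$\log E_we^{\varepsilon(a_k-E_wa_k)}\le\tfrac12\varepsilon^2e^{2|\varepsilon|\|a\|_\infty}\mathrm{Var}_w(a_k).$$
By the chain rule,
$$\mathrm{KL}(P^0\|P^\varepsilon)\le\varepsilon^2\{C+\tfrac12T\mathcal I(a)\}+o(\varepsilon^2),$$
where $C$ comes from the initial law and does not depend on $T$.

For real $s$ and small $\varepsilon$, the function $F=1+\varepsilon sH$ is positive and bounded. The variational formula for relative entropy gives
$$\mathrm{KL}(P^0\|P^\varepsilon)\ge E^0\log F-\log E^\varepsilon F=\varepsilon^2\{sT\chi-\tfrac12s^2E^0H^2\}+o(\varepsilon^2).$$
Divide by $\varepsilon^2T$, let $\varepsilon\to0$, and then let $T\to\infty$. We obtain $2s\chi\le\mathcal I(a)+s^2\tau(h)\mathrm{Var}_\pi h$ for every $s$, which is the claim. ∎

## Appendix B: The Optimal Cost

**Theorem 2.** *Under the assumptions of section 1.2, consider samplers whose charged calls are all draws. The infimum of $n\tau^*$ is $\kappa_{\rm mar}$ over marginal samplers and $\kappa_{\rm aug}$ over augmented samplers.*

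*Proof.* For the lower bound, let $\xi_0$ be the expected counting measure of the points $(k,\vartheta)$ at which charged draws are made in one iteration. Its mass is $n$. If $\tau^*<\infty$, Theorem 1 with $h=A_a$ shows that $\tau^*\xi_0$ satisfies (1). Hence $n\tau^*\ge\kappa$.

For the upper bound we analyse the sampler of section 2.3 in five steps.

*Step 1: the design.* Fix $\eta>0$ and a nearly optimal $\xi$. If $f_k(\cdot|\vartheta')\ge(1-\delta)f_k(\cdot|\vartheta)$, then $\mathrm{Var}_{k,\vartheta'}\ge(1-\delta)\mathrm{Var}_{k,\vartheta}$. We may therefore move $\xi$ to a fine finite net, inflate it slightly, and round its weights up to multiples of $1/L_0$ for a large integer $L_0$. This gives $L$ design points, with repetitions and including each charged type, such that

$$L/L_0\le\kappa+\eta,\qquad L_0\mathrm{Var}_\pi(A_a)\le\mathcal F(a):=\sum_l\mathrm{Var}_{k_l,\vartheta_l}(a_{k_l})\quad\text{for all }a. \tag{6}$$

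In what follows, constants may depend on the model and the design, but not on $m$, $\theta$ or $h$.

*Step 2: unbiasedness.* The draws in step 1 of a cycle form an exponential family with natural parameter $b$ and statistic $K$. So $K$ is sufficient and complete. Summing the geometric series in (3),
$$E^bW_1(\theta)=\frac{Z_1^b(\vartheta_1)}{c_0Z_1^b(\theta)}.$$
Also, $W_2$ is independent of $W_1$, and its mean is proportional to $Z_2^b(\theta)$. Put $R=W_1W_2/E^0(W_1W_2)$. Then $R$ is positive and bounded, $R\pi$ is a fixed multiple of $W_1W_2\,p$, and

$$E^bR(\theta)=c(b)\,\frac{d\pi^b}{d\pi}(\theta), \tag{7}$$

where $c(b)$ is smooth and $c(0)=1$.

*Step 3: linearisation.* We work at $b=0$, and in this step $O(\cdot)$ refers to the $L^2$ norm. Let $\mathcal K$ be the space of centred linear functions of $K$. We claim that, uniformly in $\theta$,

$$R(\theta)-1\in\mathcal K+O(1/m). \tag{8}$$

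Let $q_l$ be the law of a draw at point $l$, and $\hat q_l$ the empirical law of its $m$ draws. Let $\mathcal V$ be the space of statistics $v=\sum_l(\hat q_l-q_l)(t_l)$, where $l$ runs over the type 1 points and $t_l\in\mathbb R^{\mathcal X}$. For such $l\ne1$, and for $x,x'\in\mathcal X$, put
$$D=\frac{\hat q_1(x)\hat q_l(x')}{q_1(x)q_l(x')}-\frac{\hat q_1(x')\hat q_l(x)}{q_1(x')q_l(x)}.$$
Under any $b$ the two terms have the same mean, so completeness gives $E[D|K]=0$. The linear part $D'\in\mathcal V$ of $D$ satisfies $D=D'+O(1/m)$. Hence $E[D'|K]=O(1/m)$.

A direct calculation gives
$$m\,\mathrm{Cov}(D',v)=t_1(x)+t_l(x')-t_1(x')-t_l(x).$$
If $v$ is orthogonal to every $D'$, then each $t_l-t_1$ is constant, and so $v\in\mathcal K$. Thus every $v\in\mathcal V$ is an element of $\mathcal K$ plus a combination of the $D'$. The coefficients can be taken linear in $(t_l)$ and independent of $m$. It follows that $E[v|K]\in\mathcal K+O(1/m)$ for bounded $(t_l)$. The same argument applies to type 2.

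Inside the conditional expectation in (3), we may symmetrise the $j$th product over $u_1,\dots,u_m$. This yields a U-statistic of order $j$ with kernel bounded by $\varrho^j$. Its Hoeffding decomposition has linear term
$$j\,q_1(Y_\theta)^{j-1}(\hat q_1-q_1)(Y_\theta),$$
and a remainder of norm at most $(j/m)\varrho^j$. The coefficients and remainders are summable in $j$, and the second sum in (3) is at most $C\varrho^m$.

Therefore $W_1-EW_1\in\mathcal K+O(1/m)$, and likewise for $W_2$. The two centred variables are independent and are $O(m^{-1/2})$, so their product is $O(1/m)$. This proves (8).

*Step 4: the variance of a cycle.* Let $\pi(h)=0$ and $\pi(h^2)=1$, and put $\Psi=\int hR\,d\pi$. Write the orthogonal projection of $\Psi$ on $\mathcal K$ as $\Lambda=a\cdot(K-EK)/m$. By (8),
$$E\Psi^2=\mathcal F(a)/m+O(m^{-2}).$$
Since $E\Psi^2=O(1/m)$, the functions $a_k$ are bounded up to additive constants.

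Differentiate $E^{\varepsilon a}\Psi$ at $\varepsilon=0$. By (7), the derivative is $-\mathrm{Cov}_\pi(h,A_a)$. It is also the covariance of $\Psi$ with the score of the cycle. That score is $m\Lambda$ plus the score of the $G$ extra draws, and the latter contributes $O(\varrho^m)$. Using (6),
$$\mathcal F(a)=-\mathrm{Cov}_\pi(h,A_a)+o(1)\le\sqrt{\mathcal F(a)/L_0}+o(1).$$
Hence, uniformly in $h$,

$$E\Psi^2\le\frac{1+o(1)}{mL_0}. \tag{9}$$

*Step 5: the chain.* Give the Poisson process intensity $MR\pi$, with $M=m^2$. The state is the unused part of the current list, and $\theta$ is its first entry. When the list runs out, new cycles are run until one is non-empty.

An invariant law $\Pi^b$ is obtained by size-biasing a cycle by its length and choosing a uniform position in it. By (7), its $\theta$-marginal is exactly $\pi^b$.

The log-likelihood ratio $\ell$ of the size-biased cycle under $b$ and $0$ satisfies $|\ell|\le C|b|(mL+G)$. Since $R$ is bounded, $G$ still has geometric tails after size-biasing. So for fixed $m$,
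$$\mathrm{KL}(\Pi^0\|\Pi^b)\le E(e^\ell-1-\ell)=O(|b|^2),$$
and the chain is a sampler in the sense of section 2.1.

A cycle has mean length $M$ and uses $mL+EG$ draws on average. The sum of $h$ over a cycle has mean zero and variance $M+M^2E\Psi^2$. Cycle lengths have all moments, so the renewal–reward formulae give
$$n=\frac{mL+EG}{M},\qquad\tau(h)=1+M\,E\Psi^2.$$
By (9), $n\tau^*\le L/L_0+o(1)\le\kappa+\eta+o(1)$ as $m\to\infty$. ∎

## Appendix C: Regular Exponential Families

**Theorem 3.** *Along a regular sequence, $\kappa_{\rm mar}\to r$ and $\kappa_{\rm aug}\to(\sqrt r+\sqrt{r-1})^2$. The ideal DA chain has $\limsup\tau^*\le2r-1$. Exchange marginal PMCMC, with one exact auxiliary draw and no bridging, has*
$$\liminf\tau^*\ge3\,\mathrm{tr}(J^{-1}I)-1$$
*for any proposals on $\Theta$ and any numbers of particles.*

*Proof.* Choose coordinates in which $J$ is the identity and $I=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$, with $\lambda_1=r$. The posterior density is proportional to $\exp\{-(1+o(1))|\theta|^2/2\}$ on $\Theta$. Its moments therefore converge to those of the standard Gaussian.

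*Upper bounds.* The Brascamp–Lieb (1976) inequality states that $\mathrm{Var}_\pi F\le\int\nabla F^TJ(\theta)^{-1}\nabla F\,d\pi$ when $\Theta$ is convex and $J(\theta)=-\nabla^2\log\pi$ is positive definite.

Put $F_k(\theta)=E_{k,\theta}a_k$. Then $\nabla F_k=\mathrm{Cov}_{k,\theta}(S,a_k)$, and Cauchy–Schwarz gives $\nabla F_k\nabla F_k^T\preceq\mathrm{Var}_{k,\theta}(a_k)I_k(\theta)$. Hence

$$\mathrm{Var}_\pi F_k\le r_kV_k,\qquad V_k=\int\mathrm{Var}_{k,\theta}(a_k)\,d\pi,\qquad r_k=\sup_\theta\lambda_{\max}\big(J(\theta)^{-1}I_k(\theta)\big). \tag{10}$$

Here $r_1\to r$ and $r_2=r_1-1$. Taking $\xi=r_1\pi$ shows that $\kappa_{\rm mar}\le r_1$. Moreover,
$$\mathrm{Var}_\pi A_a\le\big(\sqrt{r_1V_1}+\sqrt{r_2V_2}\big)^2\le(\sqrt{r_1}+\sqrt{r_2})(\sqrt{r_1}\,V_1+\sqrt{r_2}\,V_2),$$
so $\kappa_{\rm aug}\le(\sqrt{r_1}+\sqrt{r_2})^2$.

Inequality (10) with $k=2$ also bounds the squared maximal correlation of $x$ and $\theta$ given $y$ by $r_2/(1+r_2)$. This squared correlation is the norm of the ideal DA kernel on centred functions of $\theta$ (Liu et al., 1994). That chain therefore has $\tau^*\le1+2r_2$.

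*Lower bounds.* Let $S_1$ be the first coordinate of $S$, and take $a_1=S_1/\sqrt r$. In the augmented case with $r>1$, take $a_2=-S_1/\sqrt{r-1}$. Otherwise take $a_2=0$. Every variance on the right of (1) is then at most $1+o(1)$.

On the left, $A_a(\theta)-A_a(0)=\sigma\theta_1+o(1)|\theta|$, where $\sigma=\sqrt r$ in the marginal case and $\sigma=\sqrt r+\sqrt{r-1}$ in the augmented case. So any feasible $\xi$ has mass at least $\sigma^2-o(1)$.

*The exchange algorithm.* For a proposal $\theta^*$ with auxiliary draw $u$, put
$$\Delta=\theta^*-\theta,\qquad s^2=\Delta^TI\Delta,\qquad\bar\theta=\tfrac12(\theta+\theta^*),\qquad U=\Delta^T\{S(u)-E_{1,\bar\theta}S\}.$$
The algorithm is a Metropolis swap of the current and proposed states with $u$ held fixed (Everitt, 2012, appendix A). The stationary flow of accepted moves is therefore invariant under this swap, which changes the sign of $U$. Consequently

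$$E[s^2;\text{accepted}]\le\sup_{\theta,\theta^*}2s^2P_{1,\theta^*}(U\le0). \tag{11}$$

Under $f_1(\cdot|\bar\theta)$, the cumulant generating function of $U$ is $(1+o(1))t^2s^2/2$, uniformly for $|t|\le1/2$. Also,
$$P_{1,\theta^*}(U\le0)=\frac{E_{1,\bar\theta}[e^{U/2};U\le0]}{E_{1,\bar\theta}\,e^{U/2}}.$$
This is eventually at most $e^{-s^2/9}$, so very small and very large $s$ contribute negligibly to (11). Along any sequence on which $s$ has a finite positive limit, $U$ is asymptotically Gaussian under $f_1(\cdot|\bar\theta)$, and the probability tends to $\Phi(-s/2)$. The limit superior of (11) is thus at most
$$\sup_{s>0}2s^2\Phi(-s/2)=1.325\ldots<4/3.$$
This is the constant familiar from Roberts et al. (1997).

The chain is reversible, so Jensen's inequality for its spectral measure gives
$$E[\Delta_i^2;\text{accepted}]\ge\frac{4\,\mathrm{Var}_\pi(\theta_i)}{\tau^*+1}.$$
Multiplying by $\lambda_i$ and summing over $i$ completes the proof. ∎

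## Appendix D: The Ising Model

Write $V=\mathrm{Var}(\theta_x|y)$. All constants, including those implied by $\asymp$, depend only on $\beta$. Expectations of $V$ and $\kappa$ are over the prior predictive law of $y$.

**Theorem 4.** *In the setting of section 3.2, inequality (4) holds for every prior and every $y$. Suppose in addition that $\theta_y\in(0,3]$ is known and that $\theta_x$ is uniform on $[0,\beta]$.*

*(a) If $4\tanh\beta<1$, then $\kappa_{\rm mar}\asymp\kappa_{\rm aug}\asymp NV$ and $\mathcal W\tau(\theta_x)\ge cN^2V$ for every $y$. Moreover, $EV\asymp(1+N\theta_y^4)^{-1}$, so (5) holds.*

*(b) For any $\beta$, if $\theta_y\le N^{-1/2}$ and $N$ is large enough, then $EV\asymp1$ and $E\kappa_{\rm mar}\asymp E\kappa_{\rm aug}\asymp N$.*

*Proof.* We write $\theta$ for $\theta_x$, and put $\mu(\theta)=E_{1,\theta}S$.

*Proof of (4).* Let $H_i$ be the sum of the spins adjacent to site $i$. Conditioning on the odd sublattice gives
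$$\mu'(\theta)=\mathrm{Var}_{1,\theta}S\ge\sum_{i\text{ even}}E[H_i^2\,\mathrm{sech}^2(\theta H_i)]\ge N\,\mathrm{sech}^2(4\beta)=:I_0.$$
Here we used that spin correlations are non-negative, so that $EH_i^2\ge\deg i$, and that the grid has at least $N$ edges.

Extend $\mu^{-1}$ to $\mathbb R$ by clipping its values to $[0,\beta]$, and take $a_1=\mu^{-1}(S)$. Chernoff's bound gives $P_{1,\theta}(|a_1-\theta|\ge t)\le2e^{-I_0t^2/2}$, and hence $E_{1,\theta}(a_1-\theta)^2\le4/I_0$.

A draw therefore contributes at most $4/I_0$ to $\mathcal I(a)$. A single flip changes $a_1$ by at most $8/I_0$, so a Gibbs update contributes at most $16/I_0^2$. Thus $\mathcal I(a)\le C\mathcal W/N^2$. Also $|A_a-\theta|\le2/\sqrt{I_0}$, so
$$\mathrm{Cov}_\pi(\theta,A_a)\ge V-2\sqrt{V/I_0}.$$
Theorem 1 now gives (4).

*An upper bound for any shape of posterior.* From here on $\theta_y$ is known. By Cauchy–Schwarz,
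$$|A_a'(\vartheta)|^2\le\{I_1(\vartheta)+I_2(\vartheta)\}\sum_k\mathrm{Var}_{k,\vartheta}(a_k).$$
Let $Q$ be the interval between two independent posterior samples. A second use of Cauchy–Schwarz gives
$$\mathrm{Var}_\pi A_a\le\tfrac12E\Big[\int_Q(I_1+I_2)\ \int_Q\sum_k\mathrm{Var}_{k,\vartheta}(a_k)\,d\vartheta\Big].$$
This has the form (1), so

$$\kappa_{\rm aug}\le E\Big[|Q|\int_Q(I_1+I_2)\Big]. \tag{12}$$

*Proof of (b).* The integral of $I_k$ is a difference of two means of $S$, and $|S|\le2N$. So (12) is at most $CN$.

The mutual information between $\theta$ and $y$ is at most the relative entropy of $g(\cdot|x)$ from the uniform law. This equals
$$N(\theta_y\tanh\theta_y-\log\cosh\theta_y)\le N\theta_y^2/2\le1/2.$$
The conditional differential entropy of $\theta$ is therefore at least $\log\beta-1/2$. The Gaussian maximises entropy for a given variance, so $EV\ge c$. Now combine Theorem 2 with (4), using $\mathcal W=Nn$ and $(s-t)_+^2\ge s^2/2-t^2$ for $s,t\ge0$. This gives $E\kappa_{\rm mar}\ge cN$ for large $N$.

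*Proof of (a).* Put $\alpha=4\tanh\beta<1$. Dobrushin's condition then holds for every external field. Föllmer's (1982) covariance estimate gives, uniformly in the field,

$$|\mathrm{Cov}(F,F')|\le C\sum_{i,j}\alpha^{\mathrm{dist}(i,j)}\delta_i(F)\,\delta_j(F'), \tag{13}$$

where $\delta_i$ is the largest change caused by flipping coordinate $i$.

In particular $I_1,I_2\le CN$, so (12) gives $\kappa_{\rm aug}\le CNV$. With $a_1=S$ we have $\mathcal I(a)\le C\mathcal W$ and $\mathrm{Cov}_\pi(\theta,\mu)\ge I_0V$. Theorems 1 and 2 then give $\mathcal W\tau(\theta)\ge cN^2V$ and $\kappa_{\rm mar}\ge cNV$.

It remains to estimate $EV$. For any function $F$ of $y$, and for fixed $\theta$,

$$\mathrm{Var}\,F(y)\le CN\max_i\delta_i(F)^2. \tag{14}$$

To see this, apply the Efron–Stein inequality given $x$, and apply (13) to $E[F|x]$, whose oscillations are at most those of $F$.

The statistic $S(y)$ has mean $\mu(\theta)\tanh^2\theta_y$, and its variance is at most $CN$ by (14). The estimator $\mu^{-1}(S(y)/\tanh^2\theta_y)$ therefore has mean squared error at most $C/(N\theta_y^4)$. Since also $V\le\beta^2$, we obtain $EV\le C/(1+N\theta_y^4)$.

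For the reverse inequality we bound the Fisher information in $y$. It equals $\mathrm{Var}\,F(y)$, where $F(y)$ is the mean of $S$ in the external field $\theta_yy$. Writing $\mathrm{Cov}_B$ for covariance in an external field $B$,
$$\delta_i(F)\le2\theta_y\sup_{\|B\|_\infty\le\theta_y}|\mathrm{Cov}_B(S,x_i)|.$$
This covariance vanishes at $B=0$, by spin-flip symmetry. Its derivative in $B_j$ is the sum over edges $e$ of the third cumulants of $(x_e,x_i,x_j)$, where $x_e$ is the product of the two spins on $e$.

Let $\ell$ be the largest pairwise distance among $e$, $i$ and $j$. One of the three lies at distance at least $(\ell-1)/2$ from both of the others. The cumulant is the covariance of that variable with the product of the other two, each centred. By (13) it is at most $C\alpha^{\ell/2}$ in absolute value. For fixed $i$ there are $O((\ell+1)^4)$ pairs $(e,j)$ with a given $\ell$, so the sum over $e$ and $j$ is bounded.

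Hence $|\mathrm{Cov}_B(S,x_i)|\le C\|B\|_\infty$, and so $\delta_i(F)\le C\theta_y^2$. By (14), the Fisher information is at most $CN\theta_y^4$.

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk below by the reciprocal of the sum of the mean Fisher information and the prior's information. Apply it with the density $30\theta^2(\beta-\theta)^2/\beta^5$. This density vanishes at both endpoints, has information $40/\beta^2$, and is at most twice the uniform density. We conclude that
$$2\,EV\ge\frac1{CN\theta_y^4+40/\beta^2}.\qquad∎$$

## References

Andrieu, C., Doucet, A. and Holenstein, R. (2010). Particle Markov chain Monte Carlo methods. *J. R. Statist. Soc. B* 72.

Andrieu, C., Doucet, A., Yıldırım, S. and Chopin, N. (2018). On the utility of Metropolis–Hastings with asymmetric acceptance ratio. arXiv:1803.09527.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22.

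Dupuis, P., Katsoulakis, M. A., Pantazis, Y. and Plecháč, P. (2016). Path-space information bounds for uncertainty quantification and sensitivity analysis of stochastic dynamics. *SIAM/ASA J. Uncertain. Quantif.* 4.

Everitt, R. G. (2012). Bayesian parameter estimation for latent Markov random fields and social networks. arXiv:1203.3725.

Föllmer, H. (1982). A covariance estimate for Gibbs measures. *J. Funct. Anal.* 46.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.

Gill, R. D., Vardi, Y. and Wellner, J. A. (1988). Large sample theory of empirical distributions in biased sampling models. *Ann. Statist.* 16.

Guo, H., Liu, H., Yang, X., Yin, Y. and Zhang, Y. (2026). Optimal simulated annealing for partition function estimation. arXiv:2609.20337.

Jacob, P. E. and Thiery, A. H. (2015). On nonnegative unbiased estimators. *Ann. Statist.* 43.

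Kolmogorov, V. (2018). A faster approximation algorithm for the Gibbs partition function. *Proc. COLT*.

Kong, A., McCullagh, P., Meng, X.-L., Nicolae, D. and Tan, Z. (2003). A theory of statistical models for Monte Carlo integration. *J. R. Statist. Soc. B* 65.

Liu, J. S., Wong, W. H. and Kong, A. (1994). Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. *Biometrika* 81.

Lyne, A.-M., Girolami, M., Atchadé, Y., Strathmann, H. and Simpson, D. (2015). On Russian roulette estimates for Bayesian inference with doubly-intractable likelihoods. *Statist. Sci.* 30.

Murray, I., Ghahramani, Z. and MacKay, D. J. C. (2006). MCMC for doubly-intractable distributions. *Proc. UAI*.

Portnoy, S. (1977). Asymptotic efficiency of minimum variance unbiased estimators. *Ann. Statist.* 5.

Roberts, G. O., Gelman, A. and Gilks, W. R. (1997). Weak convergence and optimal scaling of random walk Metropolis algorithms. *Ann. Appl. Probab.* 7.

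Sahu, S. K. and Zhigljavsky, A. A. (2003). Self-regenerative Markov chain Monte Carlo with adaptation. *Bernoulli* 9.

Wang, G. (2022). On the theoretical properties of the exchange algorithm. *Bernoulli* 28.
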